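# Purification of Deep Residual Convolutional Networks Without Data: Exact Recovery From a Conservation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a trained convolutional neural network (CNN) can be contaminated by hardware faults or by an attacker who edits them. Existing purification guarantees cover one hidden layer, use the training inputs, assume noise independent of the data, and require far more neurons than samples. We remove all four requirements for residual CNNs without normalization. Given only the initialization, a polynomial-time algorithm exactly recovers every weight after an adversary changes a constant fraction of them, subject to a budget in each row and column. The guarantee holds at any fixed depth, for small overlapping filters, and for any number of training samples. It covers gradient flow for any fixed time in the feature-learning regime when the activation is smooth, and within a constant distance of the initialization for ReLU. For stochastic gradient descent (SGD), the error is of the order of the step size. When the contaminated positions are random, a second algorithm has vanishing error at every contamination rate below the optimal threshold 1/2. Both algorithms use a conservation law of training as a system of parity checks.

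## I. Introduction

A trained CNN is stored, copied and transmitted many times, and its weights can be altered at each stage. Some alterations are accidental. Others are deliberate, since a backdoor can be installed by editing weights directly [3]. Purification, also called model repair, asks whether training leaves enough redundancy in the weights to undo such changes without retraining.

Gao and Lafferty [2] introduced the problem and studied it for linear models, random features and one-hidden-layer networks. They identify overparameterization relative to the sample size as a necessary ingredient, and they leave multilayer networks open. Lu, Huang and Wang [1] treat one-hidden-layer CNNs with $m$ non-overlapping patches of dimension $k$, $p$ channels and $n$ samples. Their theorems require $k\gg mn$, $p\gg(mn)^3$ and a contamination rate $\epsilon\ll(mn)^{-1/2}$. Both papers regress the contaminated weights on a span computed from the training inputs. With ordinary filter sizes, the training patches span all of $\mathbb R^k$, and this regression corrects nothing in the hidden layer. The experiments in [1] nevertheless point toward purification of deeper networks, without the training set, under deliberate attack. A separate line of work builds a code into the weights on purpose [4], [5].

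We use a source of redundancy that does not shrink as the training set grows. Gradient flow conserves quadratic quantities associated with symmetries of the architecture [6]–[9]. A residual stream with $p$ channels gives $p(p+1)/2$ such quantities, a constant fraction of the number of weights. The conservation law itself follows from a standard argument. We prove that it defines a code that can be decoded efficiently at the trained weights. Our contributions are as follows.

- **Exact recovery without data.** All layers can be recovered from a constant fraction of adversarial errors (Theorem 2). There is no condition relating the width to the number of samples, and no assumption on the data beyond boundedness.
- **The optimal contamination rate.** For random positions and adversarial values, the recovery error vanishes at every rate $\epsilon<1/2$ (Theorem 3).
- **Two tools.** We prove an uncertainty principle for matrices with linearly many nonzeros per row and column (Lemmas 1 and 2). We also give a volume argument showing that training with a smooth activation does not create sparse linear dependencies among filters (Theorem 1).

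Section II formulates the problem, Section III gives the algorithms, and Section IV proves the guarantees. Section V concludes and states the limitations. Two supporting lemmas are proved in the Appendix.

## II. Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For a set $\Omega$ of entries or of rows, $X_\Omega$ is $X$ with everything outside $\Omega$ set to zero.

### A. CNN model

An input $\mathbf x$ has $m$ patches $P_i\mathbf x\in\mathbb R^k$ with $\|P_i\mathbf x\|\le1$. The patches may overlap. A filter has $\kappa$ taps, and $\pi_a(i)$ is the position seen from position $i$ by tap $a$. Terms that fall outside the image are omitted. The network has $L$ residual blocks:

$$
\begin{aligned}
h_0(i)&=V_0P_i\mathbf x,\\
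z_l(i)&=\sum_{a=1}^{\kappa}U_{l,a}\,h_{l-1}(\pi_a(i)),\\
h_l(i)&=h_{l-1}(i)+\sum_{a=1}^{\kappa}V_{l,a}\,\phi\big(z_l(\pi_a(i))\big),\\
f(W;\mathbf x)&=\frac1m\sum_{i=1}^mU_0\,h_L(i).
\end{aligned}\tag{1}
$$

The residual stream $h_l(i)$ has $p\ge3$ channels, $z_l(i)$ has $p'$ channels, and there are $k'$ outputs. Blocks of this form are used, for example, in [13]. The activation is $\phi(t)=\psi(\sqrt p\,t)/\sqrt p$, applied entrywise, where $\psi(0)=0$. For ReLU, $\phi=\psi$.

The matrices $U$ read from the stream, and the matrices $V$ write to it. We stack all the $U$'s and all the $V^T$'s into one matrix

$$W\in\mathbb R^{N\times p},\qquad N=k+k'+2L\kappa p',$$

and assume $p\le N\le\nu p$ for a constant $\nu$. Let $J$ be the $N\times N$ diagonal matrix with $+1$ on rows that come from a $U$ and $-1$ on rows that come from a $V^T$.

### B. Corrupted model

We observe

$$\Theta=W+Z,\tag{2}$$

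where $W$ is the trained weight matrix. As in [1], [2], the purifier knows the initialization $W_0$, for instance through its random seed. It receives no inputs and no labels. We consider two models for $Z$.

*Adversarial positions.* Let $\mathcal S_s$ be the set of $N\times p$ matrices with at most $s$ nonzeros in each row and each column, called distributed sparse in [11]. The adversary chooses any $Z\in\mathcal S_s$. This allows up to $sp$ errors, and it includes every pattern of at most $s$ errors.

*Random positions.* Each entry belongs to a set $\Omega$ with probability $\epsilon$, independently of the other entries and of training. The adversary chooses any $Z$ supported on $\Omega$.

In both models the values of $Z$ are unbounded. They may depend on the data, $W_0$, $W$ and $\Omega$.

## III. Purification of Deep Residual CNN Algorithm

### A. CNN model training

Let $\mathcal L_t$ be the average of a loss $\ell(f(W;\mathbf x),y)$ over the $t$-th batch. The batches and step sizes are arbitrary but independent of $W_0$, and we condition on them.

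> **Algorithm 1: Training.** Draw $W_0$ with independent $\mathcal N(0,1/p)$ entries. For $t=1,\dots,T$, apply one fixed rule from the following.
>
> - *Flow:* follow $\dot W=-\nabla\mathcal L_t(W)$ from $W_{t-1}$ for time $\gamma_t$.
> - *Midpoint:* $W_t=W_{t-1}-\gamma_t\nabla\mathcal L_t\big((W_{t-1}+W_t)/2\big)$.
> - *SGD:* $W_t=W_{t-1}-\gamma_t\nabla\mathcal L_t(W_{t-1})$.
>
> Output $W=W_T$.

This scaling is the maximal-update, or feature-learning, parameterization of [14]. We set $\zeta=\sum_t\gamma_t^2$ for SGD and $\zeta=0$ for the other two rules.

For ReLU, $\nabla$ is the backpropagation gradient, with any values in $[0,1]$ used for $\psi'(0)$. If a step has several solutions, we take a measurable choice that commutes with the rotations $W\mapsto WO$, $O\in SO(p)$.

Fix $B\ge1$. A run is **$B$-bounded** if

- $\sum_t\gamma_t\le B$;
- the weights have operator norm at most $B$ throughout; and
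- the batch average of $\|\nabla_f\ell\|$ is at most $B$ wherever a gradient is evaluated.

From now on, $c$ and $K$, with or without subscripts, are positive constants that depend only on $L,\kappa,\nu,B$. They do not depend on $p$, $n$, $m$ or $T$. The letter $C$ denotes absolute constants.

A $B$-bounded run is **admissible** in either of two cases.

**(a) Smooth activation.** Both $\psi$ and $\ell(\cdot,y)$ are $C^2$, with $|\psi'|$, $|\psi''|$ and $\|\nabla_f^2\ell\|$ at most $B$. For the two discrete rules, $\gamma_t\le c_0/\sqrt p$, where $c_0$ is fixed in the proof of Theorem 1.

**(b) ReLU.** The activation is ReLU and $\|W-W_0\|\le1/2$.

Case (a) covers GELU, SiLU and tanh, and $B$ may be any constant. Case (b) covers lazy training, where $\|W-W_0\|\to0$. It also covers every $B$-bounded ReLU run with $\sum_t\gamma_t\le c$.

### B. Design operator from the conservation law

Define

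$$Q(X)=X^TJX,\qquad \mathcal A_X(E)=X^TJE+E^TJX.$$

Then

$$Q(X+E)=Q(X)+\mathcal A_X(E)+Q(E).\tag{3}$$

Let $\Lambda$ be a symmetric $p\times p$ matrix, and differentiate (1) at weights $X$ in the direction $JX\Lambda$. Each $U$ moves by $U\Lambda$, and each $V$ moves by $-\Lambda V$. By induction on $l$, the derivative of $h_l(i)$ is $-\Lambda h_l(i)$ and that of $z_l(i)$ is zero. The derivative of $f$ is therefore zero. This holds for every symmetric $\Lambda$, so

$$\mathcal A_X\big(\nabla\mathcal L_t(X)\big)=0.\tag{4}$$

Thus gradient flow conserves $Q$, whatever the data are. The purifier can compute $Q(W_0)$, and $\mathcal A_W$ takes the place of the data-dependent design matrices of [1], [2].

We also use the rotational symmetry of the stream, familiar from [10]: $f(XO;\mathbf x)=f(X;\mathbf x)$ for $O\in SO(p)$. Training commutes with these rotations, and the law of $W_0$ is invariant under them. This gives the following property.

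**(R)** *The law of the run is unchanged if every iterate is multiplied on the right by one independent Haar-distributed $O\in SO(p)$.*

### C. Robust recovery for CNN purification

Let $\Pi_s(X)$ be the restriction of $X$ to a support that retains the largest Frobenius norm, among supports with at most $s$ entries per row and column. This is a bipartite degree-constrained matching problem, which minimum-cost flow solves in polynomial time.

Algorithm 2 linearizes the equation $Q(\Theta-Z)=Q(W_0)$ and solves the linear problem by greedy averaging in the manner of Jones [15]. Its parameters $s,r_0,M$ are set in the proof of Theorem 2.

> **Algorithm 2: Purification with adversarial positions.** Input: $\Theta$, $W_0$ and an accuracy $\rho>0$.
>
> 1. Set $\widehat Z=\Pi_s(\Theta-W_0)$ and $r=r_0$.
> 2. While $r>\rho$:
>    - Set $\widehat W=\Theta-\widehat Z$, $S=Q(\widehat W)-Q(W_0)$ and $R_0=0$.
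>    - For $j=1,\dots,M$, let $E_j$ be $\Pi_{2s}(J\widehat WR_{j-1})$, rescaled to Frobenius norm $r$ unless it is zero. Set $R_j=R_{j-1}+S-\mathcal A_{\widehat W}(E_j)$.
>    - Replace $\widehat Z$ by $\Pi_s\big(\widehat Z+\frac1M\sum_jE_j\big)$, and replace $r$ by $r/2$.
> 3. Output $\widetilde W=\Theta-\widehat Z$.

Algorithm 3 first repairs the rows that moved little during training. The conservation law then supplies a design matrix for the remaining rows, which are repaired by the $\ell_1$ regression of [1], [2]. All its optimization problems are convex and of polynomial size.

> **Algorithm 3: Purification with random positions.** Input: $\Theta$ and $W_0$.
>
> 1. Set $Y=\Theta-W_0$. Let $\mathcal H$ consist of the $\lfloor\delta'p\rfloor$ rows $i$ with the largest median of $|Y_{i1}|,\dots,|Y_{ip}|$.
> 2. Let $\widehat\Delta$ minimize $\|Y_{\mathcal H^c}-X\|_1$ subject to $X_{\mathcal H}=0$, $\|X\|_*\le K_0$ and $\|X\|_\infty\le K_1\sqrt{\log p}/p$. Set $\widetilde W_{\mathcal H^c}=(W_0)_{\mathcal H^c}+\widehat\Delta$.
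> 3. Set $\widehat A=Q(W_0)-Q(\widetilde W_{\mathcal H^c})$. Let $\widehat F$ be the span of its $|\mathcal H|$ eigenvectors with the largest absolute eigenvalues. For $i\in\mathcal H$, set $\widetilde W_i=\arg\min_{w\in\widehat F}\|\Theta_i-w\|_1$.

## IV. Theoretical Recovery Guarantee

We use two standard facts about a Haar matrix $O\in SO(p)$ [20]. Its entries are uncorrelated, with mean zero and variance $1/p$. Every function $F$ that is $\lambda$-Lipschitz in the Frobenius norm satisfies

$$\mathbb P\big(F(O)\ge\mathbb EF+u\big)\le e^{-pu^2/(C\lambda^2)}.\tag{5}$$

Call $X\in\mathbb R^{N\times p}$ **$\eta$-nondegenerate** if $\|X^Tx\|\ge\eta\|x\|$ for all $x$ with at most $\eta p$ nonzeros. Our first lemma shows that this property makes the design operator well conditioned on sparse matrices.

**Lemma 1.** *Let $0<\eta<1$, and let $X$ be a fixed $\eta$-nondegenerate matrix with $\|X\|\le B$. There are $\delta_1,c_1>0$, depending only on $\eta,B,\nu$, such that with probability at least $1-e^{-c_1p}$ over a Haar matrix $O$,*

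$$\|\mathcal A_{XO}(E)\|_F\ge\eta\|E\|_F\qquad\text{for all }E\in\mathcal S_{\delta_1p}.\tag{6}$$

*Proof of Lemma 1.* Put $D=O^TX^TJE$. Then

$$\|\mathcal A_{XO}(E)\|_F^2=2\|D\|_F^2+2\operatorname{tr}(D^2).$$

If $\delta_1\le\eta$, nondegeneracy applied to each column of $JE$ gives $\|D\|_F\ge\eta\|E\|_F$.

Apply Lemma 2 of the Appendix with $A=JX/B$. The maximum of $|\operatorname{tr}(D^2)|$ over $E\in\mathcal S_{\delta_1p}$ with $\|E\|_F\le1$ has expectation at most $CB^2(\delta_1\log(e\nu/\delta_1))^{1/6}$. This is at most $\eta^2/4$ for small $\delta_1$. The maximum is $2B^2$-Lipschitz in $O$, so by (5) it is at most $\eta^2/2$ with the stated probability. ∎

We next establish the properties of training that recovery needs.

**Theorem 1.** *There are $K_0$ and $\eta\in(0,1/2)$, depending only on $L,\kappa,\nu,B$, for which the following holds with probability at least $1-Ke^{-cp}$. If the run is admissible, then*

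1. $\|W-W_0\|_*\le K_0$;
2. $\|Q(W)-Q(W_0)\|_F\le K_0\zeta$;
3. *$W$ is $\eta$-nondegenerate.*

*Proof of Theorem 1.* By Lemma 3 of the Appendix, the derivative of $f$ in a direction $G$ has norm at most $K\|G\|$. By duality, every gradient used in the run has nuclear norm at most $K$. Summing or integrating proves part 1.

For part 2, equation (4) shows that $Q$ is constant along a flow. For a midpoint step with midpoint $\overline W$, equations (3) and (4) give

$$Q(W_t)-Q(W_{t-1})=\mathcal A_{\overline W}(W_t-W_{t-1})=0.$$

For an SGD step they give $Q(W_t)-Q(W_{t-1})=\gamma_t^2Q(\nabla\mathcal L_t(W_{t-1}))$, which has Frobenius norm at most $K\gamma_t^2$.

For part 3 in case (b), consider any fixed set of $\lfloor\eta p\rfloor$ rows of $W_0$. Its smallest singular value is at least $1-\sqrt\eta-u$, except with probability $e^{-pu^2/2}$ [21]. Take $u=1/8$ and $\eta$ small. By a union bound, all such submatrices have smallest singular value at least $3/4$. The corresponding submatrices of $W$ then have smallest singular value at least $1/4$.

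In case (a), the weights may move too far for a perturbation argument. We bound their density instead. Let $\mathcal B=\{X:\|X\|\le B\}$, and let $\mathcal G$ be the set of initializations whose run is $B$-bounded. We may assume that $\mathcal G$ is nonempty.

Since $f$ is bounded on $\mathcal B$ and $\|\nabla_f^2\ell\|\le B$, the batch average of $\|\nabla_f\ell\|$ is at most $K$ on all of $\mathcal B$. Lemma 3 then gives

$$\|\nabla^2\mathcal L_t\|\le K\sqrt p,\qquad\|\nabla^2\mathcal L_t\|_*\le Kp\qquad\text{on }\mathcal B.\tag{7}$$

A flow step is injective. By Liouville's formula, its Jacobian determinant along a trajectory in $\mathcal B$ is

$$\exp\Big(-\int\operatorname{tr}\nabla^2\mathcal L_t\Big)\ge e^{-K\gamma_tp}.$$

For the discrete rules, choose $c_0$ so that $\gamma_t\|\nabla^2\mathcal L_t\|\le1/2$ on $\mathcal B$. For $|\gamma|\le\gamma_t$, the map $\Gamma_\gamma(X)=X-\gamma\nabla\mathcal L_t(X)$ is then injective on the convex set $\mathcal B$. By (7), its Jacobian determinant lies between $e^{-K\gamma_tp}$ and $e^{K\gamma_tp}$. An SGD step is $\Gamma_{\gamma_t}$, and a midpoint step is $\Gamma_{\gamma_t/2}\circ\Gamma_{-\gamma_t/2}^{-1}$.

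Under all three rules, the map $W_0\mapsto W$ is therefore injective on $\mathcal G$ and multiplies volume by at least $e^{-Kp}$.

The density of $W_0$ at $X$ is proportional to $\exp(-p\|X\|_F^2/2)$. By part 1,

$$\big|\|W\|_F^2-\|W_0\|_F^2\big|\le\|W-W_0\|_*\,\|W+W_0\|\le K.$$

So the values of this density at $W_0$ and at $W$ differ by a factor of at most $e^{Kp}$. A change of variables gives, for every Borel set $\mathcal E$,

$$\mathbb P(W_0\in\mathcal G,\ W\in\mathcal E)\le e^{Kp}\,\mathbb P(W_0\in\mathcal E).\tag{8}$$

Let $\mathcal E$ be the set of $X\in\mathcal B$ with $\|X^Tx\|<\eta$ for some unit vector $x$ having at most $p/2$ nonzeros. These vectors have an $(\eta/B)$-net of size at most $2^N(3B/\eta)^{p/2}$. For a fixed unit vector $x$, we have $W_0^Tx\sim\mathcal N(0,I_p/p)$, so $\mathbb P(\|W_0^Tx\|\le2\eta)\le(4\eta)^p$. The right side of (8) is thus at most

$$\big(4e^K2^\nu\sqrt{3B\eta}\big)^p,$$

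which is at most $e^{-p}$ for a small enough constant $\eta$. ∎

Part 1 fixes the scale on which errors should be read. Everything the network learns is contained in a displacement of Frobenius norm $O(1)$, so a useful error bound must be $o(1)$. In the other direction, Lemma 3 with $B+1$ in place of $B$ shows that

$$\sup_{\mathbf x}\|f(\widetilde W;\mathbf x)-f(W;\mathbf x)\|\le K\|\widetilde W-W\|_F$$

whenever $\|\widetilde W-W\|_F\le1$. Recovery of the weights therefore restores the output on every input, including inputs that carry a trigger.

We now state the main result.

**Theorem 2.** *There is $\delta>0$, depending only on $L,\kappa,\nu,B$, for which the following holds with probability at least $1-Ke^{-cp}$. If the run is admissible, then for every $Z\in\mathcal S_{\delta p}$ and every $\rho>0$ with $\rho\ge K\zeta$, Algorithm 2 returns*

$$\|\widetilde W-W\|_F\le\rho$$

*in $\operatorname{poly}(p)\log(2+1/\rho)$ arithmetic operations. For flow or midpoint training, recovery is exact: $\Theta$ and $W_0$ determine $W$, and the iterates converge to it geometrically.*

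*Proof of Theorem 2.* Admissibility and the conclusions of Theorem 1 are invariant under rotation. By (R) and Lemma 1, we may therefore assume that these conclusions hold and that $\mathcal A_W$ satisfies (6). Set

$$r_0=\eta/96,\qquad M=\lceil(256B/\eta)^2\rceil,\qquad s=\lfloor\delta p\rfloor,$$

where $2\delta(M+1)\le\delta_1$. Assume $\rho\ge48K_0\zeta/\eta$. We show that $\|\widehat Z-Z\|_F\le r$ throughout the algorithm. This suffices because $\widetilde W-W=Z-\widehat Z$.

*A projection bound.* Let $\Omega$ be the support of $Z$. For any matrix $E$, put $Y=Z+E$, let $\Omega'$ be the support selected by $\Pi_s(Y)$, and put $\Omega''=\Omega\cup\Omega'$. Optimality of $\Omega'$ gives

$$\|Y_{\Omega''\setminus\Omega'}\|_F\le\|Y_{\Omega''\setminus\Omega}\|_F\le\|E_{\Omega''}\|_F.$$

Since $Y_{\Omega''}-Z=E_{\Omega''}$, we obtain

$$\|\Pi_s(Z+E)-Z\|_F\le2\|E_{\Omega''}\|_F.\tag{9}$$

*The first estimate.* Let $\Delta=W-W_0$. Under the rotation in (R), each nonzero row $\Delta_i$ has a uniformly random direction. Apply (5) and take a union bound over rows and sets of coordinates. For small $\delta$, with probability $1-Ke^{-cp}$, every set of $2s$ entries of every row $\Delta_i$ has norm at most $r_0\|\Delta_i\|/(2K_0)$. Since $\|\Delta\|_F\le K_0$, inequality (9) gives $\|\Pi_s(Z+\Delta)-Z\|_F\le r_0$.

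*One round.* Suppose that $r>\rho$ and that $E=Z-\widehat Z\in\mathcal S_{2s}$ satisfies $\|E\|_F\le r\le r_0$. Then $\widehat W=W+E$. Write $\mathcal A=\mathcal A_{\widehat W}$. As a map between Frobenius norms, $\mathcal A$ has norm at most $4B$. By (6),

$$\|\mathcal A(X)\|_F\ge(\eta-2r)\|X\|_F\ge\tfrac\eta2\|X\|_F\qquad\text{for }X\in\mathcal S_{\delta_1p}.\tag{10}$$

Equation (3) gives $S=\mathcal A(E)-Q(E)+Q(W)-Q(W_0)$. Hence

$$\|S-\mathcal A(E)\|_F\le\beta:=r^2+K_0\zeta.$$

Each $R_{j-1}$ is symmetric, so $\langle R_{j-1},\mathcal A(X)\rangle=2\langle J\widehat WR_{j-1},X\rangle$. The matrix $E_j$ maximizes this quantity over $X\in\mathcal S_{2s}$ with $\|X\|_F\le r$, and $E$ is one of the competitors. Therefore

$$\langle R_{j-1},S-\mathcal A(E_j)\rangle\le\beta\|R_{j-1}\|_F.$$

Also $\|S-\mathcal A(E_j)\|_F\le w:=\beta+8Br$. It follows that

$$\|R_j\|_F^2\le(\|R_{j-1}\|_F+\beta)^2+w^2,$$

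and induction gives $\|R_j\|_F\le j\beta+\sqrt j\,w$.

Let $\overline E=\frac1M\sum_jE_j$. Since $R_M/M=S-\mathcal A(\overline E)$,

$$\|\mathcal A(\overline E-E)\|_F\le3\beta+8Br/\sqrt M.$$

The matrix $\overline E-E$ lies in $\mathcal S_{2s(M+1)}$, so (10) applies to it. The next estimate is $\Pi_s(Z+\overline E-E)$. By (9), its error is at most

$$\frac{12r^2}{\eta}+\frac{12K_0\zeta}{\eta}+\frac{32Br}{\eta\sqrt M}\le\frac r8+\frac r4+\frac r8=\frac r2.$$

This completes the induction. Each round takes polynomial time and halves $r$. ∎

Theorem 2 corrects up to $\lfloor\delta p\rfloor p$ of the $Np\le\nu p^2$ weights, which is the optimal order. Some limit per row is inherent in these parity checks, because negating a whole row leaves $Q$ unchanged. For SGD, $\zeta\le B\max_t\gamma_t$, so the error is of the order of the step size, however large $Z$ is.

For full-batch gradient flow with a smooth activation, no hypothesis on the trajectory is needed.

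**Corollary 1.** *Fix $L,\kappa,\nu$ and any time $\tau$. Train (1) with GELU, SiLU or tanh by gradient flow on the mean squared loss for time $\tau$. The dataset may have any size, and its labels satisfy $\|y\|\le1$. With probability at least $1-Ke^{-cp}$, Algorithm 2 recovers $W$ exactly from $W+Z$ for every $Z\in\mathcal S_{\delta p}$. Here $\delta,c,K$ depend only on $L,\kappa,\nu,\tau$.*

*Proof of Corollary 1.* With probability at least $1-e^{-p/2}$, we have $\|W_0\|\le2+\sqrt\nu$ [21]. The initial loss is then bounded by a constant. Along the flow, the loss decreases and $\|W(t)-W_0\|_F^2\le t\,\mathcal L(W_0)$. The run is therefore admissible for some $B=B(L,\kappa,\nu,\tau)$. ∎

The fraction $\delta$ is small. The next theorem reaches the largest possible contamination rate, at the price of an error that vanishes with the width.

**Theorem 3.** *Fix $\epsilon<1/2$ in the random-position model, and let the constants also depend on $\epsilon$. For suitable $\delta'$ and $K_1$, the following holds with probability at least $1-K/p$. If the run is admissible and $\zeta\le c$, then for every $Z$ supported on $\Omega$, Algorithm 3 returns*

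$$\|\widetilde W-W\|_F\le K\left[\Big(\frac{\log p}{p}\Big)^{1/4}+\zeta\right].$$

*Proof of Theorem 3.* We may assume that $p$ is large and that the conclusions of Theorem 1 hold. Put $\Delta=W-W_0$ and $\theta=(1/2-\epsilon)/3$. Let $\Omega_i$ be the set of contaminated positions in row $i$. By Hoeffding's inequality, we may assume $|\Omega_i|\le(\epsilon+\theta)p$ for all $i$.

*Step 1: the rows outside $\mathcal H$ are small.* By Markov's inequality, at most $\theta p$ entries of $\Delta_i$ exceed $\|\Delta_i\|/\sqrt{\theta p}$ in magnitude. By (R), the direction of a nonzero row is that of a standard Gaussian vector. Hence, with probability $1-K/p$, every row has two further properties:

- at most $\theta p$ of its entries are below $\theta\|\Delta_i\|/(4\sqrt p)$ in magnitude;
- $\|\Delta_i\|_\infty\le C\|\Delta_i\|\sqrt{\log p/p}$.

Since $\epsilon+2\theta<1/2$, the median computed for row $i$ lies between $c\|\Delta_i\|/\sqrt p$ and $K\|\Delta_i\|/\sqrt p$. For $i\notin\mathcal H$, it follows that

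$$\|\Delta_i\|\le K\min_{j\in\mathcal H}\|\Delta_j\|\le K\|\Delta\|_F/\sqrt{|\mathcal H|}\le K/\sqrt p.$$

Thus $\Delta_{\mathcal H^c}$ is feasible in step 2 of the algorithm when $K_1$ is large enough.

*Step 2: recovery of those rows.* Put $E=\widehat\Delta-\Delta_{\mathcal H^c}$. Optimality gives $\|Z_{\mathcal H^c}-E\|_1\le\|Z_{\mathcal H^c}\|_1$, so $\|E_{\Omega^c}\|_1\le\|E_\Omega\|_1$. Consequently,

$$\big(\tfrac12-\epsilon\big)\|E\|_1\le\sup_{\|X\|_*\le2K_0}\sum_{i,a}\big(\mathbf 1_{(i,a)\in\Omega}-\epsilon\big)|X_{ia}|.$$

We bound the supremum as in [16]. By symmetrization and contraction, its expectation is at most $CK_0\,\mathbb E\|\Xi\|\le K\sqrt p$, where $\Xi$ is an $N\times p$ matrix of independent signs. The supremum is a convex, $2K_0$-Lipschitz function of independent indicators. It therefore exceeds its mean by $\sqrt p$ with probability at most $e^{-cp}$ [22].

Hence $\|E\|_1\le K\sqrt p$, and

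$$\|E\|_F^2\le\|E\|_\infty\|E\|_1\le K\sqrt{\log p/p}.\tag{11}$$

*Step 3: the design matrix for $\mathcal H$.* Let $A=Q(W_{\mathcal H})=Q(W)-Q(W_{\mathcal H^c})$, and let $F$ be the row space of $W_{\mathcal H}$. By (3), (11) and Theorem 1,

$$\omega:=\|\widehat A-A\|_F\le K\big[(\log p/p)^{1/4}+\zeta\big].$$

Take $\delta'\le\eta$. Nondegeneracy shows that $\|Aw\|\ge\eta\|W_{\mathcal H}w\|$ for all $w$. It also shows that $A$ has range $F$, rank $|\mathcal H|$, and nonzero singular values at least $\eta^2$.

Let $\widehat P$ be the orthogonal projection onto $\widehat F$. The Eckart–Young theorem gives $\|\widehat A(I-\widehat P)\|_F\le\omega$, so

$$\|W_{\mathcal H}(I-\widehat P)\|_F\le2\omega/\eta.\tag{12}$$

We may assume $\omega\le\eta^2/2$. By Weyl's inequality, each $w\in\widehat F$ equals $\widehat Au$ for some $u$ with $\|u\|\le2\|w\|/\eta^2$. Since $Au\in F$,

$$\operatorname{dist}(w,F)\le2\omega\|w\|/\eta^2.\tag{13}$$

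*Step 4: recovery of the rows in $\mathcal H$.* Define $\Psi_i(w)=\|w_{\Omega_i^c}\|_1-\|w_{\Omega_i}\|_1$. This function is $\sqrt p$-Lipschitz. Its mean on the unit sphere is at least $3b\sqrt p$, where $b\in(0,1)$ depends only on $\epsilon$.

For each possible choice of $\mathcal H$, take a $b$-net of the unit sphere of $F$. Apply (R) and (5) to every net point and every $\Psi_i$. The union bound has at most

$$N(e\nu/\delta')^{\delta'p}(3/b)^{\delta'p}$$

terms, each of probability at most $e^{-b^2p/C}$. So for small $\delta'$, with probability $1-Ke^{-cp}$, we have $\Psi_i(w)\ge b\sqrt p\|w\|$ on $F$, for all $i$ and all choices of $\mathcal H$. When $\omega$ is small enough, (13) then gives

$$\Psi_i(w)\ge\tfrac b2\sqrt p\,\|w\|\qquad\text{on }\widehat F.$$

For $i\in\mathcal H$, put $d=(I-\widehat P)W_i$ and $v=\widetilde W_i-\widehat PW_i\in\widehat F$. Optimality gives $\|Z_i+d-v\|_1\le\|Z_i+d\|_1$. Hence $\Psi_i(v)\le2\|d\|_1\le2\sqrt p\|d\|$, and $\|\widetilde W_i-W_i\|\le K\|d\|$. Squaring, summing over $i$, and using (11) and (12) proves the theorem. ∎

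In case (a), $\zeta\le K/\sqrt p$, so the error tends to zero for ordinary SGD as well.

The threshold $1/2$ cannot be improved. Let $W$ and $W'$ result from any two runs with the same initialization. At $\epsilon=1/2$, the adversary can overwrite the entries of $W$ in $\Omega$ with those of $W'$, or the reverse. The two observations have the same law, so no purifier can tell which run took place. Rates close to one are possible in [2] because the noise there is independent of the design.

## V. Conclusion

Training a residual CNN preserves enough parity checks to correct a constant fraction of adversarial errors in all of its layers. These checks do not depend on the data. Purification of such networks therefore needs neither the training set nor overparameterization relative to its size.

The results have several limits. The constants, in particular $\delta$, deteriorate rapidly with depth and training time, and we report no experiments. Exactness is proved for flow and midpoint training, while SGD leaves an error of order $\zeta$. For ReLU we need $\|W-W_0\|\le1/2$, because the volume argument uses smoothness.

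The method also needs a linear residual stream. It does not cover normalization of the stream, hidden biases, adaptive optimizers, or the plain network of [1]. Finally, it restores the weights that training produced. It removes a backdoor inserted by editing weights, but not one learned from poisoned data.

## Appendix: Proof

### A. Additional lemma for Lemma 1

The following uncertainty principle is a Euclidean relative of the product expansion of random codes over finite fields [12].

**Lemma 2.** *Let $1\le s\le p\le N$ be integers with $p\ge3$. Let $A\in\mathbb R^{N\times p}$ satisfy $\|A\|\le1$, and let $O$ be Haar distributed on $SO(p)$. With $\alpha=(s/p)\log(eN/s)$,*

$$\mathbb E\max_{X\in\mathcal S_s,\ \|X\|_F\le1}\big|\operatorname{tr}\big((O^TA^TX)^2\big)\big|\le C\alpha^{1/6}.$$

A net handles the small singular values of $X$. The large ones occupy about $\log p$ scales, and a separate union bound at each scale would lose a logarithm. We instead describe the singular vectors by sampled columns, as in [17], and control their dependence on $O$ by mutual information, as in [18]. The information terms then telescope across scales, in the spirit of correlation rounding [19].

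*Proof of Lemma 2.* The maximum is at most $1$, so we may assume that $\alpha$ is below a small absolute constant. Note that $\alpha\ge1/p$. Let $R\ge1$ be the largest integer with $2^R\le\alpha^{2/3}p$, and put $q=\lceil\alpha^{-1/3}\rceil$.

*Step 1: a net.* There are at most $(eN/s)^{sp}$ possible supports, each with at most $sp$ entries. Take a $1/4$-net of the unit sphere on each support, and let $\mathcal M$ be their union. Then $\log|\mathcal M|\le4\alpha p^2$. The trace is a quadratic form in $X$, so its maximum absolute value is at most twice the maximum over $\mathcal M$.

Fix a singular value decomposition $X=\sum_j\sigma_ju_jv_j^T$ for each $X\in\mathcal M$. Write $X=X^++X^-$, where $X^+$ contains the terms with $\sigma_j^2>2^{-R}$.

*Step 2: small singular values.* For fixed $X$,

$$\operatorname{tr}\big((O^TA^TX)^2\big)-\operatorname{tr}\big((O^TA^TX^+)^2\big)=\operatorname{tr}\big(O^TA^TX^-\,O^TA^T(X+X^+)\big).$$

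The right side is $4\cdot2^{-R/2}$-Lipschitz in $O$. Its mean is $\langle A^TX^-,A^T(X+X^+)\rangle/p$, which has magnitude at most $2/p$. By (5), the expected maximum of its absolute value over $\mathcal M$ is at most

$$\frac2p+C\sqrt{\frac{\alpha p}{2^R}}\le C\alpha^{1/6}.\tag{14}$$

*Step 3: reduction to scales.* For $g=1,\dots,R$, let $r_g$ count the indices with $\sigma_j^2>2^{-g}$. Then

$$r_g\le2^g,\qquad\sum_g2^{-g}r_g\le2.\tag{15}$$

In this proof, $U_g$ and $V_g$ denote the matrices of the corresponding left and right singular vectors, padded with zeros to have $2^g$ columns.

Put $a_{ij}=u_i^TAOv_j$. Every row sum and column sum of $(a_{ij}^2)$ is at most $1$. With sums over the indices of $X^+$,

$$
\begin{aligned}
\big|\operatorname{tr}\big((O^TA^TX^+)^2\big)\big|
&=\Big|\sum_{i,j}\sigma_i\sigma_ja_{ij}a_{ji}\Big|\le\sum_{i,j}\sigma_i\sigma_ja_{ij}^2\\
&\le\Big(\sum_{i,j}\max(\sigma_i^2,\sigma_j^2)a_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}\min(\sigma_i^2,\sigma_j^2)a_{ij}^2\Big)^{1/2}\\
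&\le2\Big(\sum_{g=1}^R2^{-g}\|U_g^TAOV_g\|_F^2\Big)^{1/2}.
\end{aligned}\tag{16}
$$

The last line uses two facts. The first sum is at most $2$, and every $\mu\in(2^{-R},1]$ satisfies $\mu\le2\sum_{g=1}^R2^{-g}\mathbf 1_{\mu>2^{-g}}$.

From now on, let $X=X(O)\in\mathcal M$ maximize the final sum in (16). It remains to prove

$$\sum_{g=1}^R2^{-g}\,\mathbb E\|U_g^TAOV_g\|_F^2\le C\alpha^{1/3}.\tag{17}$$

*Step 4: samples and their information.* To *round* a number to a grid means to move it at random to one of its two neighboring grid points, preserving its mean. Grid points stay fixed. All roundings use independent randomness.

Given $O$, draw a column index $a$ with probability $\|Xe_a\|^2$. Round the entries of $Xe_a/\|Xe_a\|$ to the grid $s^{-1/2}\mathbb Z$, and call the result $x$. Then $\mathbb E[\|x\|^2\mid O,a]\le5/4$. Independently, form $x'$ from a row of $X$ in the same way. Call $\xi=(x,x')$ a sample.

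The vectors $\sqrt s\,x$ and $\sqrt s\,x'$ are integer vectors with at most $s$ nonzeros and $\ell_1$ norm at most $2s$. Each takes at most $\binom Ns16^s$ values. The Shannon entropy of a sample therefore satisfies $H(\xi)\le C\alpha p$.

Let $\xi_1,\xi_2,\dots$ be samples that are independent given $O$. Let $H_t$ be the unconditional entropy of the first $t$ of them. Define

$$I_t=I(\xi_1,\dots,\xi_t\,;\,\xi_{t+1},\dots,\xi_{2t})=2H_t-H_{2t}.$$

With $t_g=q2^g$, the following sum telescopes:

$$\sum_{g=1}^R2^{-g}I_{t_g}=\sum_{g=1}^R\big(2^{1-g}H_{t_g}-2^{-g}H_{t_{g+1}}\big)\le H_{2q}\le Cq\alpha p.\tag{18}$$

*Step 5: estimating the singular vectors.* Fix $g$, and write $\lambda=2^{-g}$, $t=t_g$ and $r=r_g$. Let $a_i$ be the column index used by sample $i$. For $i\le t$ and $j\le r$, let $b_{ij}$ be the rounding to $\mathbb Z$ of

$$\frac{\sqrt\lambda\,v_j(a_i)}{\sigma_j\|Xe_{a_i}\|}.$$

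Since $Xv_j=\sigma_ju_j$ and $\sigma_j^2>\lambda$,

$$\mathbb E[b_{ij}x_i\mid O]=\sqrt\lambda\,u_j,\qquad\mathbb E[b_{ij}^2\mid O]\le\tfrac54,\qquad\mathbb E[b_{ij}^2\|x_i\|^2\mid O]\le2.$$

Thus $(t\sqrt\lambda)^{-1}\sum_{i\le t}b_{ij}x_i$ estimates $u_j$ with mean squared error at most $2/(t\lambda)=2/q$. The sampled rows, with corresponding integers $b'_{ij}$, estimate $v_j$ equally well.

Let $\Lambda$ record $r$ and all the integers $b_{ij},b'_{ij}$. An integer random variable with second moment at most $5/4$ has entropy at most $C$. Also $H(r)\le1+\mathbb Er$. Conditioning on $r$ gives

$$H(\Lambda)\le1+Ct\,\mathbb Er.$$

Put $\mathcal D=(\xi_1,\dots,\xi_t,\Lambda)$. Arrange the estimates into two matrices with $2^g$ columns, padding with zeros. Project each, in the Frobenius norm, onto the convex set of matrices with operator norm at most $1$. This does not increase the error. The resulting pair is a function $\Phi(\mathcal D)$ of $\mathcal D$ alone, and

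$$\mathbb E\|\Phi(\mathcal D)-(U_g,V_g)\|_F^2\le\chi^2:=4\,\mathbb Er/q.$$

*Step 6: an estimate that depends little on $O$.* Construct $\mathcal D'$ in the same way from $\xi_{t+1},\dots,\xi_{2t}$. Then

$$\mathbb E\|\Phi(\mathcal D)-\Phi(\mathcal D')\|_F^2\le4\chi^2,\qquad I(\mathcal D;\mathcal D')\le I_t+2H(\Lambda).$$

Now draw $\mathcal D''$ from the conditional law of $\mathcal D'$ given $\mathcal D$, independently of $O$ given $\mathcal D$. The pair $(\mathcal D,\mathcal D'')$ has the same law as $(\mathcal D,\mathcal D')$, and $O\to\mathcal D\to\mathcal D''$ is a Markov chain. Set $(\widetilde U,\widetilde V)=\Phi(\mathcal D'')$. The triangle inequality and the data-processing inequality give

$$\mathbb E\|(\widetilde U,\widetilde V)-(U_g,V_g)\|_F^2\le9\chi^2,\qquad I(O;\mathcal D'')\le I_t+2H(\Lambda).\tag{19}$$

Let $F=\|\widetilde U^TAO\widetilde V\|_F$. For fixed $\widetilde U,\widetilde V$, this is a $1$-Lipschitz function of $O$. Its second moment under Haar measure is $\|A^T\widetilde U\|_F^2\|\widetilde V\|_F^2/p\le4^g/p$. By (5), for a large enough absolute constant $C$, the variable

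$$G=\frac pC\big(F-2^g/\sqrt p\big)_+^2$$

satisfies $\mathbb Ee^G\le2$ under the product of the laws of $O$ and $\mathcal D''$. The Donsker–Varadhan inequality states that

$$\mathbb E_{\rm joint}G\le I(O;\mathcal D'')+\log\mathbb E_{\rm product}e^G.$$

Under the joint law, we therefore have $\mathbb EF^2\le C\big(4^g+I(O;\mathcal D'')\big)/p$.

All the matrices involved have operator norm at most $1$, so

$$\|U_g^TAOV_g\|_F\le F+\|U_g-\widetilde U\|_F+\|V_g-\widetilde V\|_F.$$

Combining these bounds with (19) yields

$$\mathbb E\|U_g^TAOV_g\|_F^2\le C\left(\frac{\mathbb Er_g}{q}+\frac{4^g+I_{t_g}+t_g\,\mathbb Er_g}{p}\right).$$

Multiply by $2^{-g}$ and sum over $g$. By (15) and (18), the result is at most

$$C\left(\frac1q+q\alpha+\frac{q2^R}{p}\right)\le C\alpha^{1/3}.$$

This is (17). Together with (14) and (16), it proves the lemma. ∎

### B. Additional lemma for Theorem 1

Write $\partial_G$ for the derivative with respect to the weights in the direction $G$.

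**Lemma 3.** *Let $w$ be any feature vector in (1), including the output. On $\mathcal B=\{X:\|X\|\le B\}$, for the activations in both cases (a) and (b),*

$$\|w\|\le K,\qquad\|w(X)-w(X')\|\le K\|X-X'\|,\qquad\|\partial_Gw\|\le K\|G\|.\tag{20}$$

*In case (a), for every orthonormal basis $(G_r)$ of $\mathbb R^{N\times p}$ and all signs $\varepsilon_r$,*

$$\|\partial_G^2w\|\le K\sqrt p\,\|G\|_F^2,\qquad\Big\|\sum_r\varepsilon_r\partial_{G_r}^2w\Big\|\le Kp.\tag{21}$$

*Consequently, (7) holds if the batch average of $\|\nabla_f\ell\|$ is at most a constant on $\mathcal B$.*

*Proof of Lemma 3.* The network is built from the patches in $O(L)$ stages. Each stage performs one of three operations:

- an average, or a sum of at most $\kappa+1$ terms;
- multiplication by a block $D$ of $X$ or of $X^T$;
- the entrywise map $\phi$.

All vectors have dimension at most $N\le\nu p$. We argue by induction on the stages. Sums and averages preserve all the bounds up to constants. The bounds (20) follow from $\|D\|\le B$, $\|\partial_GD\|\le\|G\|$, $\phi(0)=0$ and $|\phi'|\le B$.

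Abbreviate $\partial_r=\partial_{G_r}$. By (20), the gradient of each coordinate $w_j$ has Frobenius norm at most $K$. Hence

$$\sum_r(\partial_rw_j)^2\le K,\qquad\sum_r\|\partial_rw\|^2\le Kp.\tag{22}$$

For the activation, with entrywise products,

$$\partial_G^2\phi(w)=\phi'(w)\,\partial_G^2w+\phi''(w)\,(\partial_Gw)^2,\qquad|\phi''|\le B\sqrt p.$$

The first term is controlled by induction. The second has norm at most $K\sqrt p\|G\|_F^2$. By (22), its signed sum over the basis is at most $K\sqrt p$ in each coordinate, and so has norm at most $Kp$.

For a matrix product,

$$\partial_G^2(Dw)=D\,\partial_G^2w+2(\partial_GD)(\partial_Gw).$$

Again the first term is controlled by induction, and the second has norm at most $K\|G\|_F^2$. For a unit vector $v$, the sum $\sum_r\|(\partial_rD)^Tv\|^2$ equals the number of columns of $D$, which is at most $N$. Cauchy–Schwarz and (22) give

$$\sum_r\big|v^T(\partial_rD)(\partial_rw)\big|\le Kp.$$

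This proves (21).

Finally,

$$\partial_G^2\ell=(\partial_Gf)^T\,\nabla_f^2\ell\,(\partial_Gf)+\langle\nabla_f\ell,\partial_G^2f\rangle.$$

Averaging over the batch and using (20) and (21) gives $\|\nabla^2\mathcal L_t\|\le K\sqrt p$. Now let $(G_r)$ be an eigenbasis of $\nabla^2\mathcal L_t$, and let $\varepsilon_r$ be the signs of its eigenvalues. By (21) and (22),

$$\|\nabla^2\mathcal L_t\|_*=\sum_r\varepsilon_r\partial_r^2\mathcal L_t\le Kp.\qquad∎$$
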